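# On Nearly Omnidirectional Local Minima in the Design of Constant Modulus Probing Signals for Large MIMO Radars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constant modulus probing signals for a MIMO radar are commonly designed by locally minimizing a quartic beam pattern mismatch. Wang, Wang, Liu and Luo supported this practice with a 1/2-approximation guarantee for local minima. We construct examples that limit every guarantee of this kind. Consider a uniform linear array with a large number $M$ of antennas, and an angle grid of at least $2M-1$ points equally spaced in $\sin\theta$. Within relative $L^1$ distance $o(1)$ of any realizable beam pattern there is a target that can be matched accurately, but whose mismatch has a local minimum radiating a fraction $1-o(1)$ of its power omnidirectionally. One target has such minima for all sufficiently long codes. Their approximation ratio is at least $(3/2-o(1))/M$, and the constant $3/2$ is optimal for the mismatch on these grids with long codes. Such minima survive the addition of correlation sidelobe penalties if the grid is dense enough, or if one direction is probed and the code is long enough.

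**Index Terms**

MIMO radar, beam pattern, constant modulus probing signal, spurious local minimum, Thue–Morse sequence.

## I. INTRODUCTION

A collocated MIMO radar shapes its transmit beam pattern through the correlations between the signals at its antennas [1], [2]. Its amplifiers require these signals to have constant modulus. Wang, Wang, Liu and Luo [3] proposed to optimize the phases directly, by minimizing a weighted sum of beam pattern mismatch and correlation sidelobes. This objective is nonconvex, so the quality of its local minima matters.

Three lines of work bear on this question. The first develops local algorithms for beam pattern matching and studies their convergence [4]–[6]. The second bounds the approximation ratio $(f-f_{\min})/(f_{\max}-f_{\min})$ of a local minimum. In [3], following [7], the bound $1/2$ is proved for a single squared term and offered as a guide to the radar objective. In [8], the same bound is given for a sequence design objective. The third constructs bad local minima for low-rank factorizations of semidefinite programs [9], [10]. There the cost matrix can be chosen freely, and the bad minima disappear when the factorization has enough columns. We know of no published lower bound on the ratio for the radar objective.

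In radar design the array fixes the quadratic forms, and we may choose only a nonnegative target pattern. One might also expect a long code to remove all bad minima. We show that it does not: for large arrays, a local minimum can fail almost completely to form a beam. This happens for a small perturbation of any realizable pattern, including the ordinary pencil beam.

The construction locks the antennas at the two ends of the array near the Thue–Morse sequence. The high-order spectral zero of this sequence has been used in radar for Doppler resilience [11]. Here it hides a large possible improvement from every local move.

## II. PROBLEM FORMULATION AND ANALYSIS

### A. System parameters

Let $\mathbb T$ be the unit circle. The array has $M$ antennas at half-wavelength spacing, numbered from $0$. A probing signal of length $L$ is a matrix $\mathbf X\in\mathbb T^{L\times M}$. With $z=e^{j\pi\sin\theta}$, its rows and its beam pattern are

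$$x_\ell(z)=\sum_{i=0}^{M-1}x_{\ell i}z^i,\qquad P_{\mathbf X}(z)=\frac1L\sum_{\ell=1}^L|x_\ell(z)|^2 .$$

Every beam pattern has mean $M$. We identify vectors with polynomials and write $D_k(z)=1+z+\dots+z^{k-1}$.

Throughout, the angle grid consists of the directions for which $z^N=1$, where $N\ge 2M-1$. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ refer to the mean over this grid. For trigonometric polynomials of degree less than $M$, they agree with those of the mean over $\mathbb T$. The norms $\|\cdot\|_1$ and $\|\cdot\|_4$ refer to the mean over $\mathbb T$.

### B. Model formulation

For a nonzero target $p\ge0$ and a real scaling factor $\alpha$, the mismatch is

$$F(\alpha,\mathbf X)=\|P_{\mathbf X}-\alpha p\|^2 .$$

Fix a set $\hat\Theta$ of probed directions and a maximum delay $d$. The spatial correlations are $\sum_{\ell=1}^{L-k}\overline{x_\ell(z)}\,x_{\ell+k}(z')$, with $z,z'$ corresponding to directions in $\hat\Theta$. Let $e_{\rm ac}$ be the sum of their squared moduli over $z=z'$ and $1\le k\le d$. Let $e_{\rm cc}$ be the sum over $z\ne z'$ and $0\le k\le d$. Up to a constant factor and a rescaling of $\alpha$, the objective of [3] is

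$$f=F+\frac SN,\qquad S=\frac{w_{\rm ac}^2e_{\rm ac}+w_{\rm cc}^2e_{\rm cc}}{w_{\rm b}^2L^2},\tag{1}$$

with weights $w_{\rm b}>0$ and $w_{\rm ac},w_{\rm cc}\ge0$. The term $S$ has an upper bound independent of $\mathbf X$, $L$ and $N$.

Since $f$ is unbounded in $\alpha$, we put $f_{\max}=\max_{\mathbf X}\min_\alpha f$. The *ratio* of a local minimizer is $(f-f_{\min})/(f_{\max}-f_{\min})$, and likewise for $F$. The coefficient of $z^k$ in $P_{\mathbf X}$ has modulus at most $M-|k|$, so the choice $\alpha=0$ gives

$$F_{\max}\le\sum_{|k|<M}(M-|k|)^2=\frac{2M^3+M}{3}.\tag{2}$$

The same choice shows that the omnidirectional pattern $P_{\mathbf X}\equiv M$ achieves mismatch at most $M^2$ for every target.

### C. Analysis of local minima

Put $\epsilon=M^{-1/10}$. Implied constants are absolute unless stated otherwise.

**Theorem 1.** Let $M$ exceed an absolute constant, and let $\mathbf Z\in\mathbb T^{L'\times M}$ be any probing signal. There are an integer $L_0\le32ML'$ and a trigonometric polynomial $p\ge0$ of degree less than $M$, with

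$$\|p-P_{\mathbf Z}\|_1=O(M^{-3/20})\,\|P_{\mathbf Z}\|_1,\tag{3}$$

such that the following hold for every $N\ge2M-1$ and every multiple $L$ of $L_0$.

(a) $F_{\min}=O(\epsilon M^2)$, and the pattern of every global minimizer is within $o(M)$ of $P_{\mathbf Z}$ in $\|\cdot\|_1$.

(b) $F$ has a local minimizer $(a,\hat{\mathbf X})$ with

$$F(a,\hat{\mathbf X})\ge(1-O(\epsilon))M^2,\qquad \min_{z\in\mathbb T}P_{\hat{\mathbf X}}(z)\ge(1-O(\epsilon))M.\tag{4}$$

Its ratio is at least $(1-O(\epsilon))\,3/(2M)$.

(c) For some $q<2M^{7/10}$, no change of $(a,\hat{\mathbf X})$, however large, lowers $F$ unless it alters both one of the first $q$ antennas and one of the last $q$.

If $\mathbf Z$ is the all-ones row, so that $P_{\mathbf Z}=|D_M|^2$ is the pencil beam, one can take $L_0=O(\log M)$, and also $\|p-P_{\mathbf Z}\|=O(M^{-3/10})\|P_{\mathbf Z}\|$.

The next theorem includes the correlation terms and removes the divisibility condition for long codes.

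**Theorem 2.** Take $M$, $p$ and $L_0$ from Theorem 1, and fix $d$, $\hat\Theta$ and the weights. Assume one of the following.

(i) $L$ is a multiple of $L_0$, and $N$ is sufficiently large in terms of $L$ and the fixed data.

(ii) $\hat\Theta$ is a single direction, $N\ge 2M-1$, and $L$ is sufficiently large in terms of the fixed data.

Then $f_{\min}=O(\epsilon M^2)$, and $f$ has a local minimizer satisfying (4). In case (i), and in case (ii) when $N$ is also sufficiently large, its ratio is at least $(1-O(\epsilon))\,3/(2M)$.

These constructions are our contribution. To see that they are extremal, we need only an elementary averaging bound. It is a continuous analogue of Grover's argument that local optima are no worse than average [12].

**Proposition.** Let $M\ge2$. For every target, each local minimizer of $F$ has $F\le(1+4/L)M^2$ and ratio at most $3(1+4/L)/(2M-3)$.

*Proof:* Write $P=P_{\mathbf X}$ and $r=P-\alpha p$. Optimality in $\alpha$ gives $\langle r,P\rangle=\|r\|^2$. The Laplacian in the $LM$ phases satisfies $\Delta P=-2(P-M)$, and each first derivative of $P$ has squared norm at most $4M/L^2$. Hence $\Delta F\ge0$ gives

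$$\|r\|^2\le M\langle r,1\rangle+2M^2/L\le\tfrac12(\|r\|^2+M^2)+2M^2/L,$$

which is the first claim.

Next, steer the pencil beam to a uniformly random point of $\mathbb T$ and call its pattern $P$. Then $\|P\|^2=(2M^3+M)/3$. By Bessel's inequality, the expectation of $\langle P,p\rangle^2$ is

$$\sum_{|k|<M}(M-|k|)^2|\langle z^k,p\rangle|^2\le M^2\|p\|^2 .$$

Thus $F_{\max}\ge M^2(2M-3)/3$. The ratio is at most $F/F_{\max}$. ∎

Combining the Proposition with Theorem 2(ii) for $S=0$ gives the exact asymptotics.

**Corollary.** For $N\ge 2M-1$, large $M$, and all $L$ sufficiently large in terms of $M$, the supremum of the ratio over all targets and all local minimizers of $F$ is

$$\frac{3}{2M}\left(1+O(M^{-1/10})\right).$$

## III. CONSTRUCTING THE LOCAL MINIMA

A small example shows the idea. For three phases with cyclic differences $\phi_1,\phi_2,\phi_3$, consider the Hermitian form $g=\sum_k(\sin \phi_k-\delta\cos \phi_k)$. Since $\sum_k\phi_k=0$, the sines have no linear or quadratic part. So the origin is a local minimum for every $\delta>0$. As $\delta\to0$, its value tends to the midpoint of the range of $g$. Taking $(g-c)^2$ with $c\to-\infty$ shows that the constant $1/2$ is sharp in the single-square lemma of [3].

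We reproduce this effect inside the array. The target will contain a fringe that only the end antennas can generate. The fringe involves little power, but its norm is much larger than $M$. If the end antennas are trapped and fail to generate it, the best scaling factor is close to zero. The other antennas then minimize the mismatch by radiating almost uniformly.

### A. The end antennas

Let $q=2^m$ lie in $[M^{7/10},2M^{7/10})$, and put

$$h=q/4,\qquad \nu=\lceil\sqrt q\,\rceil,\qquad n=M-2q,\qquad\kappa=2(m+1).$$

The *end pair* $(u,v)\in\mathbb T^q\times\mathbb T^q$ of a row $x$ is defined by $u_i=\bar x_i$ and $v_i=x_{M-1-i}$ for $0\le i<q$. For a polynomial $b$ of degree less than $q$, define

$$G_b(z)=2\,\mathrm{Re}\sum_{t<q}b_tz^{M-1-t},\qquad B_b(u,v)=\mathrm{Re}\sum_{i+k<q}\bar b_{i+k}u_iv_k .$$

For $0\le t<q$, the coefficient of $z^{M-1-t}$ in $|x|^2$ is $\sum_{i+k=t}u_iv_k$, whatever the $n$ middle entries are. Therefore

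$$\langle |x|^2,G_b\rangle=2B_b(u,v),\qquad\|G_b\|^2=2\|b\|^2 .\tag{5}$$

The Thue–Morse polynomial is

$$\tau(z)=\prod_{t=0}^{m-1}(1-z^{2^t})=\sum_{i<q}\tau_iz^i .$$

Here $\tau_i$ is $-1$ raised to the binary digit sum of $i$.

**Lemma 1.**

(a) If $i+k=2^t-1$ with $0\le t\le m$, then $\tau_i\tau_k=(-1)^t$.

(b) $|\tau(z)|=O(q|1-z|^{16})$ on $\mathbb T$.

(c) $\|\tau\|_4^2=O(q^{6/5})$.

*Proof:* In (a), $i$ and $k$ have complementary $t$-bit expansions. For (b), bound the first sixteen factors by $2^t|1-z|$ and the others by $2$.

Part (c) is a known moment estimate (see [13]); we recall the argument. Write $\tau^{(m)}$ for the polynomial of length $2^m$. Let $I_m$ and $J_m$ be the means of $|\tau^{(m)}(e^{j\omega})|^4$ and $|\tau^{(m)}(e^{j\omega})|^4\cos\omega$. We have $\tau^{(m+1)}(z)=(1-z)\tau^{(m)}(z^2)$ and $|1-e^{j\omega}|^4=6-8\cos\omega+2\cos2\omega$. Hence

$$I_{m+1}=6I_m+2J_m,\qquad J_{m+1}=-4I_m-4J_m .$$

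The eigenvalues $1\pm\sqrt{17}$ of this recursion have modulus less than $2^{12/5}$, so $I_m=O(q^{12/5})$. ∎

Now set

$$\sigma=D_h^2,\qquad\beta=\sigma\,(D_\nu/\nu)^{16},\qquad\gamma=\sum_{t=0}^m(-1)^tz^{2^t-1},\qquad b=\beta+j\gamma ,$$

and write $B=B_b$. For large $M$, all four polynomials have degree less than $q$. The coefficients of $\beta$ are nonnegative and sum to $h^2$. In terms of the small example, $\beta$ supplies the sines and $\gamma$ the cosines.

**Lemma 2.**

(a) $|G_b|\le2|D_h|^2+\kappa$ on $\mathbb T$.

(b) $\|b-\sigma\|=O(q)$ and $\|G_b\|^2\asymp q^3$.

(c) $\sum_k\beta_{i+k}\tau_k=O(q^{-6})$ for every $i\ge0$.

*Proof:* Part (a) follows from $|\beta|\le|D_h|^2$ and $|\gamma|\le m+1$.

For (b), use $|1-(D_\nu/\nu)^{16}|\le16\nu|1-z|$ and $|1-z||D_h|\le2$. They give $|\beta-\sigma|\le32\nu|D_h|$, so $\|\beta-\sigma\|\le32\nu\sqrt h=O(q)$. Also $\|\gamma\|^2=m+1$ and $\|\sigma\|^2=(2h^3+h)/3$.

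The sum in (c) is a Fourier coefficient of $\beta\bar\tau$. By Lemma 1(b) and $|1-z||D_\nu|\le2$, we have $|\beta\bar\tau|=O(q\nu^{-16}|D_h|^2)$. The mean of this bound is $O(q^{-6})$. ∎

### B. A trap for the end antennas

Write an end pair as

$$u_i=\chi\,\tau_ie^{j\xi_i},\qquad v_k=j\bar\chi\,\tau_ke^{j\zeta_k},\qquad\chi\in\mathbb T,\quad\xi_0=0,$$

with phases in $(-\pi,\pi]$. Let $\eta=\max_i\max(|\xi_i|,|\zeta_i|)$, and let $\mathcal N$ be the compact set $\{\eta\le q^{-4}\}$. Multiplying a row by a unimodular scalar changes only $\chi$, so it preserves both $B$ and membership in $\mathcal N$.

**Lemma 3.** The maximum $\hat B$ of $B$ on $\mathcal N$ lies in $[2q-1,2q]$, and $B\le\hat B-q^{-9}$ on the boundary of $\mathcal N$. Any maximizer $(\hat u,\hat v)$ satisfies $B(u,\hat v)\le\hat B$ and $B(\hat u,v)\le\hat B$ for all $u,v\in\mathbb T^q$.

*Proof:* Let $\mathcal E$ be the set of the $2q-1$ pairs $(i,k)$ with $i+k+1\in\{1,2,4,\dots,q\}$. By Lemma 1(a),

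$$B=\sum_{(i,k)\in\mathcal E}\cos(\xi_i+\zeta_k)-\sum_{i,k}\beta_{i+k}\tau_i\tau_k\sin(\xi_i+\zeta_k).\tag{6}$$

Regard $\mathcal E$ as a bipartite graph between the $u_i$ and the $v_k$. A vertex with index in $[2^{t-1},2^t)$ has a neighbour with index less than $2^{t-1}$, and $u_0$ is adjacent to $v_0$. Thus every vertex is within $m+1$ edges of $u_0$. Since $\xi_0=0$, some edge has $|\xi_i+\zeta_k|\ge\eta/(m+1)$. On $\mathcal N$, the first sum in (6) is therefore at most $2q-1-\eta^2/(5(m+1)^2)$.

By Lemma 2(c), the linear part of the second sum is

$$\sum_i\tau_i(\xi_i+\zeta_i)\sum_k\beta_{i+k}\tau_k=O(q^{-5}\eta).$$

The remainder is $O(q^3\eta^3)$, because $\sum_{i,k}\beta_{i+k}\le qh^2$. Hence on $\mathcal N$,

$$B\le2q-1-\frac{\eta^2}{5(m+1)^2}+O(q^{-9}).$$

At $\eta=0$ we have $B=2q-1$. At $\eta=q^{-4}$ the bound is at most $2q-1-q^{-9}$ for large $q$. This proves the first two claims.

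In particular, $(\hat u,\hat v)$ is an interior point of $\mathcal N$. With $v=\hat v$ fixed, $B$ has the form $\sum_i\mathrm{Re}(c_iu_i)$. A local maximum of such a function on $\mathbb T^q$ is global. The same argument applies with $u=\hat u$ fixed. ∎

Fix a maximizer with $\chi=1$. Let $C$ be the polynomial with this end pair and zero middle coefficients, and put $W=|C|^2$. On $\mathbb T$, $C$ differs from $\tau(z)+jz^{M-1}\tau(1/z)$ by at most $2q^{-3}$. Lemma 1(c) and (5) give

$$\|W\|=O(q^{6/5}),\qquad\langle W,1\rangle=2q,\qquad\langle W,G_b\rangle=2\hat B.\tag{7}$$

### C. The target and the two probing signals

For a row $y$ of $\mathbf Z$, let $y_{\rm c}=\sum_{i=q+h}^{M-q-h-1}y_iz^i$ be its central part. Let $Q$ be the average of $|y_{\rm c}|^2$ over the rows of $\mathbf Z$. For $0<a<1$, define

$$p=Q+2|D_h|^2+G_b+\kappa+W/a,\tag{8}$$

$$\hat P=W+a\,(Q+2|D_h|^2)+(1-a)n.\tag{9}$$

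Lemma 2(a) shows that $p\ge0$. The residual is

$$r=\hat P-ap=r_0-aG_b,\qquad r_0=(1-a)n-a\kappa.\tag{10}$$

*Choice of $a$.* The polynomial $Q+2|D_h|^2$ has mean $n$. Its degree is less than $M-q$, so it is orthogonal to $G_b$. By (7),

$$\langle r,p\rangle=r_0\,(n+\kappa+2q/a)-a\|G_b\|^2-2\hat B .$$

Let $a_0=M^2/\|G_b\|^2$, so that $a_0\asymp\epsilon$ by Lemma 2(b). Uniformly for $a\in[a_0/2,2a_0]$, we have $q/a=O(M^{4/5})$, and hence

$$\langle r,p\rangle=M^2(1-a/a_0+o(1)).$$

By continuity, we can fix $a$ in this interval so that

$$\langle r,p\rangle=0,\qquad a\asymp\epsilon.\tag{11}$$

This defines the target. It depends on neither $L$ nor $N$.

*The trapped signal.* For a row $y$ of $\mathbf Z$ and signs $s\in\{\pm1\}^4$, put

$$y_s=s_1z^qD_h+s_2y_{\rm c}+s_3z^{M-q-h}D_h .$$

This polynomial has unimodular coefficients at exactly the $n$ middle positions. Let $y^+_i$ be its coefficients when all signs are positive. Take $n$ columns of a Sylvester Hadamard matrix of order $R<2n$, index them by the middle positions, and call the result $\mathbf H$. For every $y$, every $s$ and every $1\le t\le R$, form the row

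$$C+\sqrt a\;y_s+j\sqrt{1-a}\;s_4\sum_iH_{ti}\,y_i^+z^i.\tag{12}$$

Its middle coefficients are $y_i^+(\pm\sqrt a\pm j\sqrt{1-a})$, so the row has constant modulus.

Averaging its squared modulus over $s$ removes all cross terms. Averaging the squared modulus of the last sum over $t$ gives $n$, because the columns of $\mathbf H$ are orthogonal. The $L_0=16RL'$ rows therefore have pattern exactly $\hat P$. Let $\hat{\mathbf X}$ consist of $L/L_0$ copies of them. Every row of $\hat{\mathbf X}$ has end pair $(\hat u,\hat v)$.

If $\mathbf Z$ is the all-ones row, then $y_i^+=1$. It then suffices that $\mathbf H$ be a sign matrix whose rows have average pattern $n$. Write $n$ as a sum of $k=O(\log M)$ powers of two, and take a Golay complementary pair [14] of each of these lengths. Concatenate the first members of the pairs, and separately the second members. Give the $k$ blocks the signs in each row of $k$ columns of a Hadamard matrix of order less than $2k$. The resulting $R<4k$ rows have average pattern $n$, so $L_0=O(\log M)$.

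*The good signal.* For every $y$ and all signs $s_1,s_2$, form the row

$$(1+z^{M-h})D_h+s_1y_{\rm c}+s_2(z^h+z^{M-h-q})\tau .$$

The supports of the three terms partition the antennas, so this row has constant modulus. Let $\mathbf Y$ consist of $L/(4L')$ copies of these rows. Since $|(1+z^{M-h})D_h|^2=2|D_h|^2+G_\sigma$, we obtain

$$P_{\mathbf Y}=Q+2|D_h|^2+G_\sigma+W',\qquad0\le W'\le4|\tau|^2.\tag{13}$$

### D. Proof of Theorem 1

*Distance to $P_{\mathbf Z}$.* By Lemma 2(a), $p-Q\ge0$. Its mean is $2h+\kappa+2q/a=O(M^{4/5})$. The Cauchy–Schwarz inequality gives

$$\big\||y|^2-|y_{\rm c}|^2\big\|_1\le2\sqrt M\,\|y-y_{\rm c}\|=O(\sqrt{Mq})=O(M^{17/20}).$$

As $\|P_{\mathbf Z}\|_1=M$, this proves (3).

For the pencil beam, each coefficient of $P_{\mathbf Z}-Q$ is $O(q)$, so $\|P_{\mathbf Z}-Q\|=O(M^{6/5})$. Also $\|p-Q\|=O(q^{3/2}+q^{6/5}/a)=O(M^{21/20})$, while $\|P_{\mathbf Z}\|\asymp M^{3/2}$. This gives the relative distance $O(M^{-3/10})$.

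*Part (a).* By (7), (8), (13) and Lemmas 1(c) and 2(b),

$$\|p-P_{\mathbf Y}\|\le\|G_{b-\sigma}\|+\kappa+\|W\|/a+\|W'\|=O(q^{6/5}/a)=O(M^{47/50}).$$

Thus $F_{\min}\le F(1,\mathbf Y)=O(M^{2-3/25})=O(\epsilon M^2)$. At a global minimizer, $\|P_{\mathbf X}-\alpha p\|_1=o(M)$. Comparing means gives $\alpha=1+o(1)$, and (3) finishes the proof.

*Parts (b) and (c).* Let $\mathbf X$ be a probing signal of any length $L$, with end pairs $(u_\ell,v_\ell)$. Write

$$P_{\mathbf X}-\alpha p=r+E,\qquad E=P_{\mathbf X}-\hat P-(\alpha-a)p .$$

The difference $P_{\mathbf X}-\hat P$ has mean zero. By (10) and (11), $\langle r,E\rangle=-a\langle G_b,P_{\mathbf X}-\hat P\rangle$. With (5), this gives the exact identity

$$F(\alpha,\mathbf X)=\|r\|^2+\frac{4a}{L}\sum_{\ell=1}^L\big(\hat B-B(u_\ell,v_\ell)\big)+\|E\|^2.\tag{14}$$

Let $\mathcal U$ be the set of signals whose end pairs all lie in $\mathcal N$. By Lemma 3, $\hat{\mathbf X}$ is interior to $\mathcal U$, and the sum in (14) is nonnegative on $\mathcal U$. Since $F(a,\hat{\mathbf X})=\|r\|^2$, the point $(a,\hat{\mathbf X})$ is a local minimizer. The sum is also nonnegative if all $u_\ell=\hat u$, or if all $v_\ell=\hat v$. This proves (c).

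Finally, $\|r\|\ge r_0=(1-O(\epsilon))M$ and $\hat P\ge(1-a)n$, which proves (4). The ratio is at least $(\|r\|^2-F_{\min})/F_{\max}$, and (2) completes (b). ∎

## IV. CORRELATION TERMS AND CODE LENGTH

Identity (14) and Lemma 3 show that $F\ge\|r\|^2+\mu$ on the boundary of $\mathcal U$, where

$$\mu=4aq^{-9}/L .$$

So no continuous descent path for $F$ that starts sufficiently near $(a,\hat{\mathbf X})$ can leave $\mathcal U$. This barrier also lets the minima survive perturbations of the objective.

*Proof of Theorem 2:* Suppose that some $\mathbf X_0\in\mathcal U$ satisfies

$$f(a,\mathbf X_0)<\|r\|^2+\mu.\tag{15}$$

The set $\mathcal U$ is compact and $f$ is coercive in $\alpha$, so $f$ has a minimizer $(\alpha,\mathbf X)$ on $\mathbb R\times\mathcal U$. Since $f\ge F$, this point is not on the boundary. It is therefore a local minimizer of $f$.

By (14), it has $F\ge\|r\|^2$ and $\|E\|<\sqrt\mu$. Taking the mean of $E$ gives $|\alpha-a|\langle p,1\rangle<\sqrt\mu$. Every Fourier coefficient of $p\ge0$ has modulus at most $\langle p,1\rangle$. Hence every coefficient of $P_{\mathbf X}-\hat P$ has modulus at most $2\sqrt\mu$, and

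$$|P_{\mathbf X}-\hat P|\le4M\sqrt\mu=o(1)\quad\text{on }\mathbb T .$$

This proves (4) for the new minimizer. It remains to verify (15) and to bound $f_{\min}$ and $f_{\max}$.

In case (i), $S/N\to0$ uniformly as $N\to\infty$. So $\mathbf X_0=\hat{\mathbf X}$ satisfies (15), and $f(1,\mathbf Y)=O(\epsilon M^2)$.

In case (ii), let $O_*$ allow constants that depend on the fixed data, but not on $L$ or $N$. Split $\{1,\dots,L\}$ into $L_0$ consecutive runs whose lengths differ by at most one. Fill each run with copies of one of the $L_0$ rows (12). Then multiply row $\ell$ by the chirp $\psi_\ell=e^{j\pi\ell^2/(d+1)}$. The resulting $\mathbf X_0$ lies in $\mathcal U$, each of its rows has $B=\hat B$, and $\|P_{\mathbf X_0}-\hat P\|=O_*(1/L)$.

For $1\le k\le d$, the numbers $\bar\psi_\ell\psi_{\ell+k}$ sum to zero over any $d+1$ consecutive values of $\ell$. Only $O(L_0d)$ terms of each auto-correlation remain uncancelled, so $S(\mathbf X_0)=O_*(L^{-2})$. By (14),

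$$f(a,\mathbf X_0)=\|r\|^2+O_*(L^{-2}).$$

Since $\mu$ is a fixed multiple of $1/L$, (15) holds for large $L$. The same arrangement of the rows of $\mathbf Y$ gives $f_{\min}\le\|P_{\mathbf Y}-p\|^2+O_*(1/L)$, which is $O(\epsilon M^2)$ for large $L$.

In both cases, (2) gives $f_{\max}\le(2M^3+M)/3+1$ once $N$ is large enough. The bound on the ratio follows. ∎

## V. CONCLUDING REMARKS

For large arrays and long codes, local optimality of the beam pattern mismatch guarantees the level $M^2$, which omnidirectional transmission already achieves, and asymptotically nothing better. No guarantee for model (1) that covers all grids and targets can have a ratio below $(3/2-o(1))/M$. For the mismatch alone, Theorem 1(c) shows that optimizing one antenna's entire waveform at a time does not escape these minima either.

The results are asymptotic, and the threshold on $M$ in our proof is far beyond the size of physical arrays. They concern the worst local minimum and do not show that a random start is likely to reach it. Our targets are nearly realizable, and our grids are uniform in $\sin\theta$, whereas the experiments in [3] use a grid uniform in $\theta$. We have not determined the worst ratio for exactly realizable targets or for that grid.
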